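# Fair Alternating Simulation against a Local Spoiler: Six Relations and Their Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair alternating simulation between two finite alternating transition systems with Büchi fairness is defined by four strategy quantifiers. Chatterjee, Chaubal and Kamath showed that two orders of these quantifiers give the same relation when all strategies observe both systems. We ask what the order means when each of the two universally quantified strategies is *local*, that is, observes only the system in which it acts. For pure strategies with perfect recall we obtain the following results. (1) The 24 orders define exactly six relations, and the two original orders still agree. (2) One relation is decidable in polynomial time, and two are EXPTIME-complete. (3) The other three are undecidable: two are $\Pi^1_1$-complete and one is $\Sigma^1_2$-complete. One of the $\Pi^1_1$-complete relations is the alternating version of the fair simulation of Grumberg and Long, which is in PSPACE for ordinary transition systems.

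## 1 Introduction

**Fair simulation and the order of quantifiers.** Simulation has two classical extensions to fair transition systems. Grumberg and Long [9] require that every fair run of the implementation have a matching fair run in the specification. Henzinger, Kupferman and Rajamani [11] require a single strategy that produces the matching run online. The first relation has the form $\forall\exists$ and is PSPACE-complete [14]. The second has the form $\exists\forall$ and is computable in polynomial time for Büchi fairness.

**Fair alternating simulation.** Alternating transition systems (ATSs) model systems with several agents [1,2]. Comparing two ATSs $K$ and $K'$ involves four strategies. Spoiler owns $\tau$, for Agent 1 in $K$, and $\xi'$, for Agent 2 in $K'$. Duplicator owns $\tau'$, for Agent 1 in $K'$, and $\xi$, for Agent 2 in $K$. Chatterjee, Chaubal and Kamath [6] define a *weak* fair alternating simulation by the prefix $\exists\tau'\forall\tau\exists\xi\forall\xi'$ and a *strong* one by $\exists\tau'\exists\xi\forall\tau\forall\xi'$. They prove that the two coincide.

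Their strategies all observe both systems, and determinacy then makes every order equivalent. In particular, no order extends the relation of Grumberg and Long, whose challenge is a run of the implementation alone. The alternating counterpart of such a run is a strategy that observes only its own ATS. We therefore make Spoiler's strategies local, keep the rest of the definition, and ask which relations the 24 orders define.

**Our contributions.** The table gives the answer. Orders are listed up to exchanging adjacent quantifiers of the same kind.

| Name | Representative order | Equivalent orders | Complexity |
|---|---|---|---|
| sim | $\exists\tau'\exists\xi\forall\tau\forall\xi'$ | $\exists\tau'\forall\tau\exists\xi\forall\xi'$ and $\exists\xi\forall\xi'\exists\tau'\forall\tau$ | in P |
| priv | $\exists\xi\forall\tau\exists\tau'\forall\xi'$ | $\exists\xi\forall\tau\forall\xi'\exists\tau'$ | $\Pi^1_1$-complete |
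| priv′ | $\exists\tau'\forall\xi'\exists\xi\forall\tau$ | $\exists\tau'\forall\xi'\forall\tau\exists\xi$ | $\Sigma^1_2$-complete |
| pub | $\forall\tau\exists\xi\exists\tau'\forall\xi'$ | $\forall\tau\exists\xi\forall\xi'\exists\tau'$ | EXPTIME-complete |
| pub′ | $\forall\xi'\exists\tau'\exists\xi\forall\tau$ | $\forall\xi'\exists\tau'\forall\tau\exists\xi$ | EXPTIME-complete |
| full | $\forall\tau\forall\xi'\exists\tau'\exists\xi$ | $\forall\tau\exists\tau'\forall\xi'\exists\xi$ and $\forall\xi'\exists\xi\forall\tau\exists\tau'$ | $\Pi^1_1$-complete |

1. *Six relations.* The inclusions between the relations are exactly those given by the strict chains sim ⊂ priv ⊂ pub ⊂ full and sim ⊂ priv′ ⊂ pub′ ⊂ full. The first row is the relation of [6].
2. *Exact complexity.* We prove matching upper and lower bounds for the five new relations. Disclosing one Spoiler strategy *publicly*, to both Duplicator strategies, gives an EXPTIME-complete relation. Disclosing it *privately*, only to the Duplicator strategy in the other system, gives an undecidable one.
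3. *Games with a weak adversary.* Chatterjee and Doyen [7] proved that reachability games with prefix $\exists\forall\exists$ are decidable when only the second player has partial observation. Our construction shows that the prefix $\exists\forall\exists\forall$ is undecidable under the same restriction.

Quantifier orders have been compared for resolvers of nondeterministic automata [12] and for trace relations on interface automata [13]. Strategy logic with imperfect information is undecidable in general and decidable on hierarchical instances [3]. That theorem yields decidability of the two public relations, but not their complexity, and it does not settle the three undecidable ones. The usual source of undecidability is a team of two players with incomparable observations [17,18]. In the private orders both of Duplicator's strategies observe everything. Our main construction (Section 5.3) shows that one of them can still be forced to behave like two isolated players.

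## 2 Definitions

**Definition 1 (Fair ATS).** An ATS $K=\langle\Sigma,W,\hat w,A_1,A_2,P_1,P_2,L,\delta\rangle$ has a finite state set $W$, an initial state $\hat w$ and a labeling $L:W\to\Sigma$. At state $w$, Agent $i$ picks an action from the finite nonempty set $P_i(w)\subseteq A_i$, and the actions $a,b$ lead to $\delta(w,a,b)$. A *history* is a finite legal sequence $w_0a_0b_0w_1\cdots w_k$, and a *run* is an infinite one. A *fair ATS* also has a set $F\subseteq W$. A run is *fair* if it visits $F$ infinitely often.

*Plays and strategies.* Fix fair ATSs $(K,F)$ and $(K',F')$. In a round at $(w,w')$, four actions are chosen in the following order:
$$a\in P_1(w)\text{ by }\tau,\qquad a'\in P_1'(w')\text{ by }\tau',\qquad b'\in P_2'(w')\text{ by }\xi',\qquad b\in P_2(w)\text{ by }\xi .$$
The resulting *play* is a pair $(\rho,\rho')$ of runs, and its prefixes are *joint histories*. All strategies are pure. Duplicator's strategies $\tau',\xi$ are functions of everything played so far. Spoiler's strategies are *local*: $\tau$ is a function of the $K$-history, and $\xi'$ is a function of the $K'$-history and the current action $a'$.

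We call $\tau$ *surely fair* if all runs consistent with it are fair. The *residual* of a strategy after a history is its behavior on the continuations of that history. Residuals of local strategies are local.

**Definition 2 ($Q$-simulation).** For $S\subseteq W\times W'$, let $\Phi_S$ be the following condition on plays: if $\rho$ is fair, then $\rho'$ is fair and all state pairs of the play lie in $S$. Let $Q$ be an ordering of $\forall\tau,\exists\tau',\forall\xi',\exists\xi$. The relation $S$ is a *$Q$-simulation* if every $(w,w')\in S$ satisfies $L(w)=L'(w')$ and $Q\,\Phi_S$ holds for the plays from $(w,w')$.

Since $\Phi_S$ is monotone in $S$, there is a largest $Q$-simulation $\preceq_Q$. The decision problem asks whether $\hat w\preceq_Q\hat w'$. Completeness refers to many-one reductions, which run in polynomial time in the case of EXPTIME.

*Roles.* In the orders priv and pub we call $\tau$ the *announcer*, $\xi$ the *follower*, $\tau'$ the *prophet* and $\xi'$ the *adversary*. In priv′ and pub′ these names refer to $\xi'$, $\tau'$, $\xi$ and $\tau$, respectively. Thus the announcer and the follower act in one system, and the prophet and the adversary act in the other. The prefixes become:

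- private: ∃ follower ∀ announcer ∃ prophet ∀ adversary;
- public: ∀ announcer ∃ follower ∃ prophet ∀ adversary.

We use the following known results.

**Theorem 1.**

1. Turn-based perfect-information games with Borel objectives are determined [15].
2. Nonemptiness of alternating Büchi tree automata is decidable in time exponential in a polynomial of the numbers of states and directions, and polynomial in the size of the transition table [16].
3. Universality of nondeterministic automata on finite binary trees is EXPTIME-complete [20].
4. Every $\Sigma^1_2$ set of integers has the form $\{e:\exists x\in 2^\omega\ \forall f\in\omega^\omega\ \exists k\ P(e,x|k,f|k)\}$ with $P$ decidable. Every $\Pi^1_1$ set has this form without $x$ [19].

We also use two elementary observations.

**(O1)** Given a play consistent with some of the four strategies, the remaining ones can be chosen to follow it, even if they must be local. Hence locality does not matter in the last block of like quantifiers.

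**(O2)** By König's lemma, all branches of a finitely branching tree satisfy a Büchi condition iff for every $k$ there is a depth by which all branches have seen $k$ accepting positions. Hence, in a computable finitely branching game, "these strategies ensure the Büchi condition" is an arithmetical property of the strategies.

By (O1), the order sim describes a perfect-information game. Its objective is an $\omega$-regular condition on states, so Duplicator does not need the actions of earlier rounds. Therefore $\preceq_{\rm sim}$ is the strong relation of [6]. If Agent 2 has no choices, then $\tau$ is just a run of $K$. In that case sim is the relation of [11] and full is the relation of [9].

## 3 Equivalence of Orders

We first replace $\Phi_S$ by a simpler condition. A *hit* is a joint history of positive length whose state pairs all lie in $S$ and whose last $K'$-state lies in $F'$. Let $\Psi_S$ say that $\rho$ is unfair or some prefix of the play is a hit. Then $\Phi_S$ implies $\Psi_S$. The negation of $\Psi_S$ is a Büchi condition: infinitely often, the $K$-state is in $F$ and no hit has occurred.

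**Lemma 1.** *For every order $Q$, if $Q\,\Psi_S$ holds at all pairs of $S$, then so does $Q\,\Phi_S$.*

*Proof.* For each pair of $S$ fix Skolem functions for $Q\,\Psi_S$. They give each existential strategy as a function of the universal strategies that precede it.

Duplicator plays in phases, and a phase ends as soon as its part of the play forms a hit. At the start of a phase, each of her strategies switches to the value of its Skolem function for the current pair. The arguments are the residuals of the universal strategies on which it may depend.

If every phase ends, the play stays in $S$ and $\rho'$ is fair. If some phase does not end, the rest of the play satisfies $\Psi_S$ without a hit, so $\rho$ is unfair. ∎

**Lemma 2.** *Fix $S$ and a starting pair. Orders in the same row of the table give equivalent statements $Q\,\Psi_S$.*

*Proof.* In each case one implication is logically trivial. We prove the other.

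1. *(Row sim.)* Fix $\tau'$ and suppose that $\exists\xi\forall\tau\forall\xi'\,\Psi_S$ fails. By determinacy, Spoiler has a perfect-information strategy $\sigma$, choosing $a$ and $b'$, that defeats every $\xi$. With $\tau'$ and $\sigma$ fixed, only $b$ is free, so the $K$-history determines the joint history. Hence the choices of $a$ made by $\sigma$ form a local strategy $\tau$. For every $\xi$, (O1) provides a $\xi'$ that completes the losing play. So $\forall\tau\exists\xi\forall\xi'\,\Psi_S$ fails. For the other order, fix $\xi$. Then only $a'$ is free, and the choices of $b'$ form a local strategy.

2. *(The four middle rows.)* Fix the announcer and the follower. If no prophet wins against all adversaries, then the adversary has a winning perfect-information strategy. Once that strategy is fixed, only the prophet's actions are free. These are recorded in the system where the adversary acts, so the strategy can be made local.

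3. *(Row full.)* Assume $\forall\tau\forall\xi'\exists\tau'\exists\xi\,\Psi_S$. Fix $\tau$, and let $G$ be the set of runs $\rho'$ such that $(\rho,\rho')$ satisfies $\Psi_S$ for some $\rho$ consistent with $\tau$. The set $G$ is open: either it contains all runs, or membership is witnessed by a hit. By assumption Agent 2 cannot avoid $G$ in $K'$. So Agent 1 has a strategy $\tau'$ that enforces $G$. Given $\xi'$, let $\xi$ follow a witness $\rho$.

   For the other order, fix $\xi'$. Let $H$ be the set of runs $\rho$ such that $(\rho,\rho')$ satisfies $\Psi_S$ for some $\rho'$ consistent with $\xi'$. This is the union of an open set and the unfair runs, so it is Borel. Agent 1 cannot avoid $H$ in $K$, so some $\xi$ enforces it. Given $\tau$, let $\tau'$ follow a witness $\rho'$. ∎

Moving an existential quantifier to the right weakens a statement. The two lemmas therefore give the following theorem.

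**Theorem 2.** *Orders in the same row define the same relation. Moreover,*
$${\preceq_{\rm sim}}\subseteq{\preceq_{\rm priv}}\subseteq{\preceq_{\rm pub}}\subseteq{\preceq_{\rm full}}\qquad\text{and}\qquad{\preceq_{\rm sim}}\subseteq{\preceq_{\rm priv'}}\subseteq{\preceq_{\rm pub'}}\subseteq{\preceq_{\rm full}}.$$

**Remark 1.** If $F=W$ and $F'=W'$, then at a pair of $S$ the condition $\Psi_S$ says only that the next pair lies in $S$. Both sim and full then reduce to the one-step condition $\forall a\exists a'\forall b'\exists b$. So without fairness all six relations equal alternating simulation.

## 4 Upper Bounds

By Lemma 1, we can compute $\preceq_Q$ by starting with all equally labeled pairs and repeatedly deleting a pair at which $Q\,\Psi_S$ fails. Also, $\hat w\preceq_Q\hat w'$ is a finite disjunction, over $S$, of finite conjunctions of statements $Q\,\Psi_S$. It thus suffices to bound the complexity of one such statement.

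**Proposition 1.** *Deciding $Q\,\Psi_S$ is in P for sim, in EXPTIME for pub and pub′, in $\Pi^1_1$ for full, and in $\Sigma^1_2$ for priv′.*

*Proof.* Add to each state pair a flag recording whether the play has had a hit, has left $S$ without a hit, or neither. For sim this gives a Büchi game of polynomial size.

For the public orders, view the announcer as a labeled tree whose directions are the follower's actions. The labels are actions $a$ for pub, and maps $a'\mapsto b'$ for pub′. By determinacy, the statement fails iff the adversary wins the Büchi game on some such tree. This game is the acceptance game of an alternating Büchi tree automaton whose states are the flagged pairs. Its transitions have the form $\bigwedge_{a'}\bigvee_{b'}\bigwedge_b$ for pub and $\bigvee_a\bigwedge_{a'}\bigwedge_b$ for pub′, and they reject illegal labels. Theorem 1(2) applies.

For full, the statement fails iff some $\tau,\xi'$ ensure $\neg\Psi_S$. This is $\Sigma^1_1$ by (O2).

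For priv′, fix $\tau'$ and $\xi'$. By determinacy, $\exists\xi\forall\tau\,\Psi_S$ says that no adversary ensures $\neg\Psi_S$, which is $\Pi^1_1$ by (O2). Prefixing $\exists\tau'\forall\xi'$ gives $\Sigma^1_2$. ∎

The last argument also applies to priv. There, however, the announcer observes the visits to $F$, and this saves a quantifier.

**Proposition 2.** *Deciding $Q\,\Psi_S$ is in $\Pi^1_1$ for priv.*

*Proof.* For fixed $\xi$ we define a game $B_\xi$ between Spoiler and Pathfinder, in the style of [10]. A position is a nonempty set of joint histories with a common $K$-history. Initially it contains only the history of length 0.

Spoiler picks $a$, and he picks an action $b'$ for every member of the position and every $a'$. Together with the answers of $\xi$, this extends every member by every $a'$. Pathfinder picks an action $b$ used by one of these extensions, and the extensions using $b$ form the next position. Pathfinder wins if some position contains a hit or the resulting $K$-run is unfair.

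We claim that Pathfinder wins $B_\xi$ iff $\forall\tau\forall\xi'\exists\tau'\,\Psi_S$.

- Suppose Pathfinder wins, and let Spoiler play according to $\tau$ and $\xi'$. If a hit appears, let $\tau'$ follow it. Otherwise the $K$-run is unfair. König's lemma gives a play with a prefix in every position, and $\tau'$ follows this play.
- Otherwise, fix a winning strategy of Spoiler. The $K$-history then determines the position, so his choices of $a$ form a local $\tau$. Given $\tau$ and $\xi$, the $K'$-history determines the joint history, so his choices of $b'$ form a local $\xi'$. For every $\tau'$, the resulting play passes through the positions of a play won by Spoiler. It therefore violates $\Psi_S$.

It remains to quantify over $\xi$ and a Pathfinder strategy $g$. Consider a second game, whose rounds build a $K$-history as follows.

1. Spoiler picks $a$.
2. Duplicator fixes the values of $\xi$ and $g$ on the finitely many arguments whose $K$-part is the current $K$-history followed by $a$.
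3. Spoiler picks $b$.

Spoiler wins if the $K$-run is fair and, at every stage, some partial play of $B_\xi$ consistent with $g$ has the current $K$-history and contains no hit.

Duplicator's strategies in this game are the pairs $(\xi,g)$. By König's lemma, such a pair is winning iff $g$ wins $B_\xi$. The game is computable and finitely branching, and Spoiler has a Büchi objective. By determinacy and (O2), the statement that Duplicator wins is $\Pi^1_1$. ∎

## 5 Lower Bounds

In this section $Q$ is one of the five representative orders other than sim.

### 5.1 Removing the Fixed Point

Definition 2 requires Duplicator to win from every pair that she uses. We show that it is enough to consider a single starting pair.

A *one-shot instance* consists of unlabeled ATSs $K,K'$, a set $F\subseteq W$, and relations $T\subseteq R\subseteq W\times W'$ with $(\hat w,\hat w')\in R$. A play from $(\hat w,\hat w')$ *succeeds* if it stays in $R$ until it reaches $T$, or if it stays in $R$ forever and $\rho$ is unfair.

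The instance is *positive* for $Q$ if the statement "$Q$: the play succeeds" holds. It is *negative* if the statement fails. For priv, pub and full, we require in addition that it fail when $\tau$ ranges only over surely fair strategies.

**Construction.** We add to both systems the *talk states*
$$Z=\{\mathit{start}\}\cup(\{0,1,\mathit{go}\}\times\{0,1\}),$$
and absorbing states $\mathit{test}_v$ and $\mathit{claim}_v$ for all $v\in W\cup Z$. Each of these sinks has its own label, and all other states share one label. The new initial state of both systems is *start*. Let $\bar R=R\cup\{(z,z):z\in Z\}$.

- From $(\mathit{go},\cdot)$ each system moves to its original initial state. In the other talk states, Agent 1 picks from $\{0,1,\mathit{go}\}$, Agent 2 picks a bit, and the pair of their choices is the next state.
- In the first system, Agent 1 may *test* at any $v\in W\cup Z$. This leads to $\mathit{test}_v$ whatever Agent 2 does. At $v\in W$, Agent 2 has two extra actions. Unless Agent 1 tests, they lead to *start* and to $\mathit{claim}_v$.
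- In the second system, Agent 1 has extra actions at $v'$ whose effect does not depend on Agent 2. They lead to $\mathit{test}_v$ for each $(v,v')\in\bar R$, to $\mathit{claim}_v$ for each $(v,v')\in T$, and, if $v'\in W'$, to *start*.

The Büchi states of the first system are those of $F$, the sinks and *start*. The Büchi states of the second system are the sinks.

Uniquely labeled sinks are used to prescribe a relation in [5], and repeating a game is in the spirit of [14]. The talk states prevent the prophet from using lost attempts to inform the follower about later ones.

**Proposition 3.** *If the instance is positive for $Q$, then $\mathit{start}\preceq_Q\mathit{start}$. If it is negative, then $\mathit{start}\not\preceq_Q\mathit{start}$.*

*Proof.* Let $S$ consist of $\bar R$ and the pairs of equal sinks.

*(Positive instances.)* By Lemma 1 it suffices to prove $Q\,\Psi_S$ at every pair of $S$. This is clear for sinks. Within $\bar R$, Duplicator answers any test by moving to the same sink, which gives a hit. Apart from this she plays as follows.

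If the play begins in $R$, she first moves both systems to *start*. In talk states she copies $a$ to $a'$ and $b'$ to $b$. If the talk never ends, then $\rho$ is unfair. After *go* she uses her one-shot strategies against the residuals of Spoiler's strategies, in which tests are replaced by arbitrary original actions. If the play reaches $(v,v')\in T$, she moves both systems to $\mathit{claim}_v$ and obtains a hit. Otherwise $\rho$ is unfair.

*(Negative instances.)* We have ${\preceq_Q}\subseteq S$. Indeed, the labels relate a sink only to itself. From any other related pair $(v,v')$, an immediate test gives a fair run, and this run can be matched only if $(v,v')\in\bar R$. It thus suffices to refute $Q\,\Psi_S$ at $(\mathit{start},\mathit{start})$.

Consider first a private order, and fix the follower. Let $h$ be a joint history that has just left the talk states for $(\hat w,\hat w')$. The residual follower after $h$, with extra actions replaced by original ones, is a one-shot follower. Choose an announcer $\alpha_h$ that refutes it, surely fair in the case of priv.

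Spoiler conveys $h$ to the announcer as follows. After a visit to *start* at time $i$, he talks for $\ell(i)$ rounds and then plays *go*. Here $\ell(i)$ bits suffice to encode any joint history of length $i$. The adversary's bits spell the joint history up to time $i$, which (O1) permits. All other bits of Spoiler are 0. While the play stays in $S$, the talk states agree in the two systems. So the announcer reads $h$ from its own history and plays $\alpha_h$. If decoding fails, it plays some fixed $\alpha_{h_0}$.

Now fix the prophet. After each such $h$, there is a failing one-shot play consistent with $\alpha_h$ and with Duplicator's residual strategies, again with extra actions replaced. The adversary follows this play as long as Duplicator uses original actions. A failing play does not reach $T$ before leaving $R$, and Spoiler does not test while the play is in $S$. Hence any use of extra actions by Duplicator either restarts both systems or leaves $S$. There is no hit.

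It remains to make $\rho$ fair. If the play stays in $S$, then either it visits *start* infinitely often, or its last attempt is a failing play inside $R$. In both cases $\rho$ is fair. Suppose that the play leaves $S$. If $\tau$ is the adversary, it now tests, unless the first system is already in a sink. If $\tau$ is the announcer, it is surely fair, because all talks are finite and all $\alpha_h$ are surely fair.

For the public orders the same proof applies with $\alpha_h$ independent of $h$ and of the follower. For full, both Spoiler strategies restart a fixed refuting pair after every *go*, and $\tau$ is again surely fair. ∎

### 5.2 Prophet Games

A *prophet game* has four players, named after the four roles. In each round they play one letter each from finite alphabets, in an order fixed by the game. The announcer sees only its own letters and those of the follower. The other players see everything.

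A deterministic finite automaton, the *referee*, reads the rounds. It has an absorbing state *win*, and some of its transitions are *ticks*. Duplicator wins a play if the referee reaches *win* or ticks only finitely often. She wins the game *privately* or *publicly* if she wins under the corresponding prefix of Section 2.

The ticks are *visible* if they depend only on the announcer's current letter. In that case an announcer is *surely fair* if it guarantees infinitely many ticks.

**Lemma 3.** *A prophet game can be translated in polynomial time into a one-shot instance that is positive for priv′ (pub′) if Duplicator wins privately (publicly), and negative otherwise. With visible ticks there is also such a translation for priv (pub), provided that in the losing case she already loses against surely fair announcers.*

*Proof.* Call the system of the announcer and the follower *open*, and the other system *hidden*. The open system is $K'$ for the primed orders and $K$ for the unprimed ones.

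A game round becomes six ATS rounds, in each of which only one strategy has a choice. Four of these rounds are the players' moves. Each of the two moves in the open system is followed by a round in which the prophet copies it into the hidden system. A state records the position in this cycle and the letters of the current game round that were played or copied in its system. The hidden system also runs the referee and records its last transition.

The relation $R$ says that the positions in the cycle agree and that every copy equals its original. The relation $T$ consists of the pairs of $R$ in which the referee is in *win*. The set $F$ marks the ends of ticking rounds. It is a set of $K$-states because either $K$ is hidden or the ticks are visible.

A wrong copy leaves $R$ at once, so it never helps Duplicator. With correct copies, each strategy has the information of the player it represents, and a play succeeds iff Duplicator wins it. ∎

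**Proposition 4.** *The relations $\preceq_{\rm pub}$ and $\preceq_{\rm pub'}$ are EXPTIME-hard.*

*Proof.* Take a nondeterministic top-down automaton on finite binary trees, with one initial state. In each round, the announcer names a symbol, the prophet a transition, the adversary a direction, and the follower a direction, in this order. Leaf symbols tick.

The referee stores a state of the automaton. It enters an absorbing state *lose* if the transition does not fit the state and the symbol, or if the two directions differ. Otherwise it enters *win* on a leaf symbol, and the state of the chosen child on a binary symbol.

An announcer strategy labels $\{0,1\}^*$ with symbols. Cutting below the first leaf symbols gives a tree. If this tree has an infinite branch, the follower walks along it and no tick occurs. If it is finite and accepted, Duplicator wins by following an accepting run. So she wins publicly if the automaton is universal.

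Conversely, let the announcer present a rejected finite tree and then play leaf symbols forever. This announcer is surely fair. Strategies that reach *win* against all adversaries would define an accepting run on the tree, so Duplicator loses. The claim follows from Theorem 1(3), Lemma 3 and Proposition 3. ∎

### 5.3 One Follower as Two Isolated Players

A *team game* has finite alphabets $Y,\Gamma,D$ and a deterministic finite automaton $\mathcal B$ over $Y\times(\Gamma\times D)^2$, again with an absorbing state *win* and with ticks. A *team* is a pair of maps $z_1,z_2:(Y\times\Gamma)^+\to D$.

Given a common input $y\in Y^\omega$ and private inputs $u_1,u_2\in\Gamma^\omega$, the team produces a word. Its $n$-th letter consists of $y_n$ and, on *track* $t\in\{1,2\}$, the pair $(u_{t,n},\,z_t(y|n,u_t|n))$. The team *wins* if on each of its words $\mathcal B$ reaches *win* or ticks finitely often. The ticks are *visible* if $\mathcal B$ ticks exactly when $y_n$ lies in a fixed nonempty set $Y_1$.

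In the following prophet game, the prophet selects one of three modes. In modes 1 and 2 the follower receives one private input. In mode 0 the adversary must predict both tracks. A wrong prediction gives the prophet two ways to produce the same history for the announcer, and these two ways bet on opposite values of the announcer's next bit.

**Game construction.** The players move in the order announcer, adversary, prophet, follower. In round 0 the prophet picks a mode in $\{0,1,2\}$, the follower says *wait*, and Spoiler's letters are ignored.

In round $n\ge1$ the announcer plays $(y_n,c_n)\in Y\times\{0,1\}$, and the adversary plays $d_n=((\gamma_1,\alpha_1),(\gamma_2,\alpha_2))$. The prophet then has the following options.

- In any mode she may say *wait*, and the follower must say *wait* too. In mode 0 the referee then feeds $(y_n,d_n)$ to $\mathcal B$, and enters *win* if $\mathcal B$ does.
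- In mode $t\in\{1,2\}$ she may say *stop*. The follower must say $(t,\gamma_t,\alpha)$, with $\alpha\in D$ of its choice. The referee enters *win* if $c_{n+1}=0$, and *lose* otherwise.
- In mode 0 she may name a triple $(t,\gamma,\alpha)$ with $(\gamma,\alpha)\ne(\gamma_t,\alpha_t)$. The follower must repeat it. The referee enters *win* if $c_{n+1}=1$, and *lose* otherwise.

Every other move of Duplicator leads to the absorbing state *lose*. If the team game has visible ticks, the referee ticks iff $y_n\in Y_1$. Otherwise the waiting rounds of mode 0 tick when $\mathcal B$ does, and all other rounds tick.

**Proposition 5.** *Duplicator wins this game privately iff some team wins. If the ticks are visible and no team wins, she already loses against surely fair announcers.*

*Proof.* *(From a team to a follower.)* Let $(z_1,z_2)$ be a winning team. The follower obeys the rules. On *stop* in mode $t$, it answers with $z_t$ applied to the letters $y_i$ and $\gamma_t$ seen so far. By determinacy we may fix both the announcer and the adversary before choosing the prophet.

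Consider the three plays, one per mode, in which the prophet waits forever. The announcer cannot distinguish them, so they share one word $y$. Let $u_t$ be the sequence of letters $\gamma_t$ in mode $t$. If the word fed to $\mathcal B$ in mode 0 is the team's word on $(y,u_1,u_2)$, then the prophet wins by waiting in mode 0.

Otherwise, for some $n$ and $t$, track $t$ of $d_n$ in mode 0 differs from $(\gamma,\alpha)=(u_{t,n},z_t(y|n,u_t|n))$. In round $n$ the prophet can say *stop* in mode $t$, or name $(t,\gamma,\alpha)$ in mode 0. In both plays the follower says $(t,\gamma,\alpha)$. So the announcer plays the same bit $c_{n+1}$ in both, and Duplicator wins one of them.

*(From a follower to a team.)* Suppose that no team wins, and fix a follower. Fix also Spoiler's letters in round 0, and default values for the components of $d_n$ other than $\gamma_t$ in mode $t$.

To define $z_t(y|n,u|n)$, consider the history in mode $t$ in which the announcer plays the letters $(y_i,0)$, the adversary supplies the letters $u_i$, and Duplicator waits until the prophet says *stop* in round $n$. If the follower replies $(t,u_n,\alpha)$, the value is $\alpha$. Otherwise it is arbitrary.

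This team loses on some input $(y,u_1,u_2)$. Let $e$ be its word on that input. The adversary supplies $u_t$ in mode $t$, and the two tracks of $e$ in mode 0. The announcer plays $(y_n,0)$ as long as the follower has only waited. If the follower first does otherwise in round $n$, the announcer sets $c_{n+1}=1$ exactly when the follower's letter is some $(t,\gamma,\alpha)$ with $(\gamma,\alpha)$ equal to track $t$ of $e_n$. With visible ticks, it uses only letters of $Y_1$ from then on. It is then surely fair, since $e$ ticks infinitely often.

A legal reply to *stop* agrees with $e_n$, so it is followed by $c_{n+1}=1$ and loses. A legal triple in mode 0 disagrees with $e_n$, so it is followed by $c_{n+1}=0$ and loses. Waiting forever never reaches *win*. All plays tick infinitely often, so every prophet is defeated. ∎

### 5.4 Encoding Computations

Let $M$ be a deterministic linear bounded automaton over $\{0,1\}^2$ that halts on all inputs. Write $M(x,y,n)$ if it accepts $(x_1,y_1)\cdots(x_n,y_n)$. Consider the statement
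$$\exists x\in2^\omega\ \ \forall y\in2^\omega\text{ with infinitely many 1s}\ \ \exists n:\ M(x,y,n).\tag{$*$}$$

Deciding $(*)$ is $\Sigma^1_2$-hard, and it is $\Pi^1_1$-hard for machines that ignore $x$. To see this, apply Theorem 1(4) and encode $f$ as $y=0^{f(0)}10^{f(1)}1\cdots$. The machine $M$ searches for a witness $k$ as far as its input and its space allow.

We check computations by comparing the answers to two queries, as in [4,18]. Write configurations on inputs of length $n$ as words in $\Delta^n$. A *query* is a pair $(y,C)\in\{0,1\}^n\times\Delta^n$. An *answer* in $D=\{0,1\}^3$ consists of a *bit*, a *mark* and a *claim*. A *transcript* is a query together with answers to all its nonempty prefixes. Its *input* is formed by its sequence of bits and its word $y$.

A pair $(r,s)$ of transcripts of equal length is *bad* if their last answers violate one of the following rules.

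1. The two bits are equal. If the queries are equal, so are the answers.
2. If $r$ is marked and $C(s)$ is the initial configuration on the input of $r$, then $s$ is claimed.
3. If $r$ is claimed, then $C(r)$ is not rejecting. If in addition $C(s)$ is the successor of $C(r)$, then $s$ is claimed.

A finite automaton that reads $r$ and $s$ in parallel recognizes the bad pairs. A bad pair *of a team* is one with $r$ produced by $z_1$ and $s$ by $z_2$.

For $x\in2^\omega$, the *honest* map $z^x$ answers a query $(y,C)$ of length $n$ with the bit $x_n$. It marks iff $M(x,y,n)$, and it claims iff $C$ is a configuration from which $M$ accepts. The team $(z^x,z^x)$ has no bad pair.

**Lemma 4.** *Let $y\in\{0,1\}^n$, and suppose that a team has no bad pair among the queries with first component $y$. If $z_1$ marks such a query, then $M$ accepts the input of its transcript. Moreover, if a team has no bad pair at all, its bits follow a single sequence $x$ on all queries.*

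*Proof.* By rule 1, $z_1$ and $z_2$ agree on the queries with first component $y$. By rule 2 they claim the initial configuration. By rule 3 they claim all later configurations, and none of these is rejecting. Since $M$ halts, it accepts. The last assertion follows from rule 1. ∎

**Proposition 6.** *The relation $\preceq_{\rm priv'}$ is $\Sigma^1_2$-hard, and $\preceq_{\rm priv}$ is $\Pi^1_1$-hard.*

*Proof.* By Propositions 3 and 5 and Lemma 3, it suffices to build team games that have a winning team iff $(*)$ holds. For priv the ticks must be visible.

*(The order priv′.)* Let $Y$ be a singleton and $\Gamma=(\{0,1\}\times\Delta)\cup\{\bot\}$, so that whole queries are private. The automaton $\mathcal B$ behaves as follows.

- If $u_2$ begins with $\bot$, it ignores the rest of track 2. It ticks when the $y$-component of $u_1$ is 1, and it enters *win* at the first mark on track 1.
- Otherwise it ticks exactly in the steps after it has read a bad pair.
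- Any other $\bot$ that it reads sends it to *win*.

If $x$ witnesses $(*)$, the honest team for $x$ wins. Conversely, a winning team has no bad pair, so its bits form one sequence $x$. Every $y$ with infinitely many 1s must lead to a mark on track 1. By Lemma 4, $x$ witnesses $(*)$.

*(The order priv.)* Let $M$ ignore $x$. Take $Y=\{0,1\}$, $Y_1=\{1\}$ and $\Gamma=\Delta$, so that $y$ is common to both queries. The automaton enters *win* when track 1 is marked and no prefix read so far, including the current one, is a bad pair.

If $(*)$ holds, an honest team wins. Otherwise fix $y$ with infinitely many 1s and no accepted prefix, and take any team. If it has no bad pair along $y$, then by Lemma 4 $z_1$ never marks along $y$, and the team loses. Otherwise choose private inputs that extend a shortest bad pair along $y$. By Lemma 4 track 1 has no earlier mark, so again *win* is never reached. ∎

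For the order full, the team consists of Spoiler's two strategies. We use the consistency check of two-prover protocols [8].

**Proposition 7.** *The relation $\preceq_{\rm full}$ is $\Pi^1_1$-hard.*

*Proof.* Let $M$ ignore $x$. Define a machine $M_1$ that ignores $y$. It accepts $x|n$ iff $x_n=1$ and $M$ accepts no prefix of $x|n$, read as a $y$-input. Then $(*)$ fails for $M$ iff $M_1$ accepts infinitely many prefixes of some $x$. We use queries for $M_1$ with $y$ fixed to zeros.

We build a one-shot instance in which each step takes two rounds. In the first round, Duplicator plays $(\gamma_1,\gamma_2)\in\Delta^2$ in $K'$ and $(t,\gamma)\in\{1,2\}\times\Delta$ in $K$. The system $K$ forces $t$ to keep its first value. In the second round, $\tau$ answers $\alpha\in D$ and $\xi'$ answers $(\alpha_1,\alpha_2)\in D^2$. States store the letters of the current step, and $K'$ also runs the automaton for bad pairs on its two transcripts.

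- $R$ consists of the initial pair and the pairs that are in the same round of a step and satisfy $\gamma=\gamma_t$.
- $T$ consists of the pairs of $R$ at the end of a step in which $\alpha\ne\alpha_t$ or the transcripts in $K'$ form a bad pair.
- $F$ consists of the $K$-states at the end of a step in which $\alpha$ is marked.

Suppose that $M_1$ accepts infinitely many prefixes of $x$. Let $\tau$ and $\xi'$ answer all queries by $z^x$. Then $\tau$ is surely fair, and no play reaches $T$ while staying in $R$. The instance is negative.

Suppose that there is no such $x$, and fix $\tau$ and $\xi'$. The two values of $t$ turn $\tau$ into a team $(z_1,z_2)$. If $\xi'$ differs from $z_t$ on track $t$ for some pair of queries, Duplicator asks these queries with this $t$ and reaches $T$. If $\xi'$ agrees with the team and the team has a bad pair, she also reaches $T$. In the remaining case, Lemma 4 shows that $z_1$ marks queries of only finitely many lengths. Then any play inside $R$ with $t=1$ has an unfair run $\rho$. So the instance is positive, and Proposition 3 applies. ∎

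**Theorem 3.** *For finite ATSs with Büchi fairness, pure strategies and a local Spoiler, the 24 orders define exactly six relations, with the complexities given in the table. The only inclusions valid for all systems are those implied by Theorem 2.*

*Proof.* The complexities follow from Propositions 1, 2, 4, 6 and 7.

Consider the one-shot instance with only two choices: Agent 1 of $K'$ picks a bit in round 1, and Agent 1 of $K$ picks a bit in round 2. Let $R$ contain all pairs, let $T$ say that both bits have been chosen and are equal, and let $F=W$. This instance is positive for priv and negative for pub′. Symmetrically, let Agent 2 of $K$ pick a bit in round 1 and Agent 2 of $K'$ pick a bit in round 2. That instance is positive for priv′ and negative for pub.

By Proposition 3, ${\preceq_{\rm priv}}\not\subseteq{\preceq_{\rm pub'}}$ and ${\preceq_{\rm priv'}}\not\subseteq{\preceq_{\rm pub}}$ in general. Together with Theorem 2, this excludes every further inclusion except pub ⊆ priv and pub′ ⊆ priv′. Each of these would make an undecidable relation equal to a decidable one. ∎

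**Remark 2.** In the second construction of Proposition 6, take $Y=Y_1=\{1\}$ and a machine $M$ that ignores $y$. Every transition then ticks, so the objective is plain reachability. The same argument shows that some team wins iff $M$ accepts some input, which is undecidable. By Proposition 5, reachability games with prefix $\exists\forall\exists\forall$ are undecidable even if only the second player has partial observation.

## 6 Conclusion

The equality of weak and strong fair alternating simulation survives when Spoiler is local, but only six of the 24 orders then define that relation. The other eighteen give five coarser relations. Two of these are decidable, namely those in which a single Spoiler strategy is disclosed to both of Duplicator's strategies. Along each of the two chains, the complexity passes from polynomial time to undecidable, then to EXPTIME, and then to undecidable again.
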